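# The Worst-Case Speed of Satisficing in Generalized Weakly Acyclic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized weakly acyclic games (GenWAGs) are the games in which play converges to pure Nash equilibrium when best responding players keep their actions and all other players experiment uniformly at random. We determine how long this can take in generic games with $n$ players and $k$ actions each. With three players, an equilibrium is never more than eight satisficing steps away, and the worst-case expected time is $\Theta(k^4)$. For fixed $n\ge4$, the worst-case distance is $\Theta(k^{n-3})$ and the worst-case expected time is $k^{\Theta(k^{\max\{1,n-4\}})}$. From five players on, the slowdown is unavoidable: every uncoupled historyless rule that converges in all generic weakly acyclic games needs time $2^{\Omega(k^{n-4})}$ in one of them. Two periods of recall suffice for polynomial time.

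## 1. Introduction

This paper studies the speed of convergence in *generalized weakly acyclic games* (GenWAGs), which were introduced by Yongacoglu et al. (2024a). On a *satisficing path*, best responding players keep their actions and the others may move arbitrarily. A game is a GenWAG if such a path leads from every action profile to a pure Nash equilibrium. Yongacoglu et al. show that these are exactly the games in which the *satisficing Markov chain*, where unsatisfied players resample uniformly, converges to equilibrium almost surely.

Their proof waits for the chain to follow one particular path. With $n$ players and $k$ actions each, this gives an expected time of $k^{O(k^n)}$. We ask how slow the chain can really be when best responses are unique. The answer is polynomial in $k$ for three players and exponential for four. A fifth player does not change the order of the exponent, and each further player multiplies it by $k$.

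The closest earlier work concerns whether convergence occurs. Hart and Mas-Colell (2006) showed that the same chain succeeds in generic two-player games with a pure equilibrium. They also showed that no uncoupled historyless rule succeeds in all such three-player games, and that two periods of recall always suffice. Jaggard et al. (2014) determined the game sizes for which one period suffices. Johnston et al. (2023, 2026) studied reachability of equilibria in typical games.

Some quantitative results are also known. Apt and Simon (2015) note the bound $k^n$ on shortest improvement paths in weakly acyclic games. With mixed strategies, Yongacoglu et al. (2024b) reach equilibrium in at most $n$ satisficing steps by enlarging the set of unsatisfied players, an idea that we borrow in Section 3. Hart and Mansour (2010) proved lower bounds for uncoupled dynamics that are exponential in the number of players. These rest on communication complexity, which gives only polynomial bounds in $k$ when $n$ is fixed. To our knowledge, neither the worst-case length of pure satisficing paths nor the worst-case absorption time of the chain has been determined before.

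**Contributions.**

(i) For generic three-player games with a pure equilibrium and at least three actions each, we show that a hexagon of six lines is the only obstruction to being a GenWAG (Theorem 7). In its absence eight steps suffice, and the worst-case time is $\Theta(k^4)$ (Theorem 9).

(ii) For every fixed $n\ge4$, we give upper bounds on distance and time (Theorem 6) and matching constructions (Theorem 10, Proposition 12, and Theorem 15).

(iii) For $n\ge5$, we prove an exponential lower bound for all uncoupled historyless rules, even in weakly acyclic games (Theorem 16). Uniform experimentation is therefore worst-case optimal among these rules, up to a factor $O(\log k)$ in the exponent.

## 2. Normal-Form Games and Satisficing

A finite game $\Gamma=(n,\mathbf A,\mathbf r)$ has players $[n]=\{1,\dots,n\}$, action profiles $\mathbf A=\mathbb A^1\times\dots\times\mathbb A^n$, and rewards $r^i:\mathbf A\to\mathbb R$. Unless stated otherwise, every player has $k$ actions. Player $i$ is *satisfied* at $a$ if $a^i$ is a best response to $a^{-i}$, and $\mathrm{UnSat}(a)$ is the set of unsatisfied players. An *equilibrium* is a profile at which everyone is satisfied.

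Following Hart and Mas-Colell (2006), we call $\Gamma$ *generic* if best responses to pure profiles are unique. Equivalently:

> **(G)** If two profiles differ only in the action of player $i$, then $i$ is satisfied at no more than one of them.

We sometimes specify a generic game by its best response maps. A best response then earns $1$ and any other action earns $0$.

The *satisficing graph* has an edge from $a$ to every element of
$$\mathrm{Access}(a)=\{b\in\mathbf A: b^i=a^i\text{ for all }i\notin\mathrm{UnSat}(a)\}.$$
Let $d(a)$ be the number of edges in a shortest path from $a$ to an equilibrium. The game is a *GenWAG* if $d$ is finite everywhere. It is *weakly acyclic* if unilateral strict improvements can lead from every profile to an equilibrium, which implies that it is a GenWAG.

In the *satisficing Markov chain*, $a_{t+1}$ is uniform on $\mathrm{Access}(a_t)$. Let $\tau$ be the first time $t\ge0$ at which $a_t$ is an equilibrium.

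**Notation.** We write $D_n(k)$ and $T_n(k)$ for the maxima of $d(a)$ and $\mathbb E[\tau\mid a_0=a]$, taken over all profiles of all generic $n$-player GenWAGs with $k$ actions each. Asymptotic notation refers to $k\to\infty$, with constants that may depend on $n$.

**Theorem 1.** *We have $D_3(k)=8$ for all $k\ge3$, and $T_3(k)=\Theta(k^4)$. For every fixed $n\ge4$,*
$$D_n(k)=\Theta(k^{n-3}),\qquad \log T_n(k)=\Theta\big(k^{\max\{1,n-4\}}\log k\big).$$

The proof occupies Sections 3–5. We will use the following known fact, which underlies the two-player results of Hart and Mas-Colell (2006) and Yongacoglu et al. (2024a).

**Lemma 2.** *In a generic two-player game, there is a satisficing path from every non-equilibrium profile to every equilibrium.*

**Proof.** An unsatisfied player moves to its component of the equilibrium. By (G), the other player is then either at its own component or unsatisfied. ⋄

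## 3. Graph Theoretic Structure in Generic GenWAGs

In this section and the next, $\Gamma$ is a generic GenWAG and $k>2n$.

### 3.1 Saturated Faces

A *face* $F$ is a set of profiles obtained by letting the players in a set $I(F)$ vary freely and fixing the other actions. Its *dimension* is $|I(F)|$. *Lines* and *planes* are faces of dimensions one and two. We put $d(F)=\min_{a\in F}d(a)$. Each set $\mathrm{Access}(a)$ is a face, and
$$d(a)=d(\mathrm{Access}(a))+1\quad\text{whenever $a$ is not an equilibrium.}\tag{1}$$

**Definition 3.** A point of $F$ is *regular* in $F$ if all players in $I(F)$ are unsatisfied there. A face $F$ of positive dimension is *saturated* if $\mathrm{Access}(a)=F$ for every regular point $a$.

Each free player is satisfied on exactly a fraction $1/k$ of $F$. Hence a face of dimension $m$ has at most $mk^{m-1}$ irregular points, which is fewer than half of its points.

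**Lemma 4.** *Distinct saturated faces with the same free set differ in at least two fixed coordinates. Consequently, for $1\le m<n$, there are at most $2^nk^{n-m-1}$ saturated faces of dimension at least $m$.*

**Proof.** Suppose that the faces differ only in the fixed coordinate $j$. Some choice of the free coordinates gives a regular point in both. Player $j$ is satisfied at both points, contradicting (G). Thus each free set $I\ne[n]$ has at most $k^{n-|I|-1}$ saturated faces, while $I=[n]$ has one. ⋄

### 3.2 Descents

We build a path from a profile $a_0$ in stages. Suppose that $a_{s-1}$ is not an equilibrium. If its access face is not saturated, we move to a regular point of that face whose access face is strictly larger. After at most $n-1$ such moves, the access face is a saturated face $F_s\supseteq\mathrm{Access}(a_{s-1})$. We then move to a point $a_s\in F_s$ that minimizes $d$.

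By (1), $d(a_s)=d(F_s)<d(a_{s-1})$, so the process ends at an equilibrium $a_M$. We call $F_1,\dots,F_M$ a *descent*. It satisfies
$$d(F_1)>\dots>d(F_M)=0,\qquad a_s\in F_s\cap F_{s+1}\quad(s<M).\tag{2}$$
In particular its faces are distinct. The next lemma saves a factor of $k$ over Lemma 4, because too many transitions of one type would create a shortcut.

**Lemma 5.** *Let $I,J\subseteq[n]$ be nonempty, with $I\cup J\neq[n]$. In a descent, at most $(n+2)k^{n-|I|-2}$ indices $s$ satisfy $I(F_s)=I$ and $I(F_{s+1})=J$.*

**Proof.** We may assume that $L=J\setminus I$ is nonempty, since otherwise $F_{s+1}\subseteq F_s$, contrary to (2). Fix $j\notin I\cup J$. Group the indices by the coordinates of $a_s$ outside $I\cup J\cup\{j\}$. There are at most $k^{n-|I|-|L|-1}$ groups.

Fix a group, let $t$ be its largest index, and put $G=F_{t+1}$. For $s$ in the group, let $w_s$ be the actions at which $F_s$ fixes the players in $L$. By Lemma 4, the $w_s$ are distinct. We distinguish two cases.

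*Case 1: Some regular point $b$ of $G$ has $b^L=w_s$.* Replacing $b^j$ by the action that $F_s$ prescribes for $j$ gives a point $b'\in F_s$. Player $j$ is satisfied at $b$, because $G$ is saturated. By (G), either $b'=b$ or $j$ is unsatisfied at $b'$. Hence $b\in\mathrm{Access}(b')$, and
$$d(F_s)\le d(b)+1=d(G)+2.$$
By (2), $s\in\{t-1,t\}$.

*Case 2: All $k^{|J|-|L|}$ points of $G$ with $b^L=w_s$ are irregular.* Since $G$ has at most $|J|k^{|J|-1}$ irregular points, this holds for at most $|J|k^{|L|-1}$ indices.

Each group therefore has at most $(n+2)k^{|L|-1}$ members. Multiplying by the number of groups gives the bound. ⋄

## 4. Descents and Satisficing Markov Chains

The chain crosses a saturated line with probability one. Only faces of higher dimension can divert it from a descent, and there are fewer of these.

**Theorem 6.** *For fixed $n\ge4$, we have $D_n(k)=O(k^{n-3})$ and $\log T_n(k)=O(k^{\max\{1,n-4\}}\log k)$.*

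**Proof.** Consider a descent with $M$ faces, of which $M'$ have dimension at least two. Lemma 4 gives $M'=O(k^{n-3})$. By Lemma 5, only $O(k^{n-3})$ lines are followed by a line. Thus $M=O(k^{n-3})$. Each stage has at most $n$ steps, which proves the first claim.

For $n=4$, we already have $M'=O(k)$. For $n\ge5$, Lemma 4 shows that $O(k^{n-4})$ faces have dimension at least three or are followed by such a face. Two sets of size at most two cannot cover $[n]$, so Lemma 5 shows that $O(k^{n-4})$ planes are followed by a line or a plane. Hence $M'=O(k^{n-4})$.

Now start the chain at $a_0$. If $F_s$ has dimension at least two, the chain follows the prescribed steps of stage $s$ with probability at least $k^{-n^2}$. If $F_s$ is a line, then by (1) its $k-1$ regular points do not minimize $d$, so $a_s$ is its remaining point. The chain stays on the line until it hits $a_s$, which takes expected time $k$.

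The chain therefore completes the descent with probability at least $k^{-n^2M'}$. Conditional on this event, the expected duration is at most $kM$. By Markov's inequality,
$$\mathbb P(\tau\le2kM)\ge\tfrac12k^{-n^2M'}.$$
Replace $M$ and $M'$ by their upper bounds, which do not depend on $a_0$. Applying the inequality to successive blocks of $2kM$ steps gives $\mathbb E\tau\le4kM\,k^{n^2M'}$. ⋄

## 5. Sharp Bounds

### 5.1 Three-Player Games

Write profiles as $(x,y,z)$. A *hexagon* is a set that, after renaming players and actions, is the union of the lines
$$(\cdot,0,0),\quad(1,\cdot,0),\quad(1,1,\cdot),\quad(\cdot,1,1),\quad(0,\cdot,1),\quad(0,0,\cdot),\tag{3}$$
has exactly one unsatisfied player at each point, and has no outgoing satisficing edge. The three-player counterexample of Yongacoglu et al. (2024a) contains a hexagon. The next theorem shows that no other obstruction exists.

**Theorem 7.** *Let $\Gamma$ be a generic three-player game with an equilibrium $a_\star$, in which each player has at least three actions. Then every profile $a$ either lies on a hexagon or satisfies $d(a)\le8$.*

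**Proof.** Call a profile *open* if it is an equilibrium or has at least two unsatisfied players. Open profiles satisfy $d\le2$. Indeed, two unsatisfied players can move to their components of $a_\star$, and by (G) the third can then follow if necessary.

Suppose that $c_0=a$ is not open. Let $\ell_s=\mathrm{Access}(c_{s-1})$, let $i_s$ be the free player of this line, and let $c_s$ be its point at which $i_s$ is satisfied. Stop as soon as a line contains an open profile. If this happens for some $s\le6$, then $d(a)\le8$.

Otherwise, for each $s\le6$, player $i_s$ is the only unsatisfied player on $\ell_s\setminus\{c_s\}$. Clearly $i_{s+1}\ne i_s$. Suppose that $i_{s+2}=i_s$ for some $s\le4$. Then $\ell_s$ and $\ell_{s+2}$ are parallel and differ only in the action of $i_{s+1}$. That player is satisfied at all but at most one point of each line. As the lines have at least three points, this contradicts (G).

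We may therefore assume that $(i_1,\dots,i_6)=(1,2,3,1,2,3)$, and name the actions so that
$$c_1=(1,0,0),\quad c_2=(1,1,0),\quad c_3=(1,1,1),\quad c_4=(0,1,1).$$
Player 3 is satisfied at $(0,0,0)\in\ell_1\setminus\{c_1\}$, and hence is unsatisfied at $(0,0,1)\in\ell_5$. This forces $c_5=(0,0,1)$ and then $c_6=(0,0,0)$. Since $\mathrm{Access}(c_6)=\ell_1$, the six lines form a hexagon. ⋄

**Example 8.** Eight steps can be necessary for every $k\ge3$. Use the actions $0,\dots,k-1$ and the best response maps
$$f^1(y,z)=\begin{cases}1-z&z\le1\\ y&y\le1<z\\2&\text{else,}\end{cases}\quad f^2(x,z)=\begin{cases}x&x\le1\\ z&z\le1<x\\2&\text{else,}\end{cases}\quad f^3(x,y)=\begin{cases}y&y\le1\\ 1-x&x\le1<y\\2&\text{else.}\end{cases}$$
Here $(2,2,2)$ is an equilibrium, and (3) is a hexagon traversed in the listed order. Now change $f^1(0,2)$ to $1$. The only effect on (3) is that players 1 and 3 are both unsatisfied at $(0,0,2)$.

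From $(0,0,0)$, it takes six steps to reach this point. The seventh step keeps $y=0$. No equilibrium has $y=0$, since this would force $z=0$, then $x=1$, and then $y=1$. Thus $d(0,0,0)=8$.

Any hexagon contains a line with free player 1 on which player 2 is satisfied at least $k-1$ times. The only such lines are $(\cdot,0,0)$ and $(\cdot,1,1)$, and both now lead to an equilibrium. By Theorem 7, the modified game is a GenWAG, and $D_3(k)=8$.

**Theorem 9.** *For $k\ge4$, we have $k^4/12\le T_3(k)\le144k^4$.*

**Proof.** *Upper bound.* Call a step a *jump* if it changes the access face. From an access face $F$ of positive dimension, the next jump lands uniformly on $E(F)=\{b\in F:\mathrm{Access}(b)\ne F\}$. This set contains all irregular points, so the expected wait for a jump is at most $k$. Fix an equilibrium $a_\star$.

- If $a_\star\in F$, the next jump hits $a_\star$ with probability at least $1/(3k^2)$. Indeed, $E(\mathbf A)$ has at most $3k^2$ points, and every other face has at most $k^2$ points.
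- Suppose that $F$ is a plane not containing $a_\star$. The point of $F$ that agrees with $a_\star$ in both free coordinates lies in $E(F)$, and its access face contains $a_\star$. Every regular point in $E(F)$ has access face $\mathbf A$. At most $2k$ points are irregular. So the next access face contains $a_\star$ with probability at least $1/(3k)$.
- Suppose that $F$ is a line. The jumps follow the lines in the proof of Theorem 7 up to the first line $\ell_s$ containing an open profile, where $s\le6$. The set $E(\ell_s)$ contains that profile and at most one profile that is not open. So an open profile is reached within six jumps with probability at least $1/2$.

From any profile, absorption thus occurs within eight jumps with probability at least $1/(18k^3)$. Hence $\mathbb E\tau\le8\cdot18k^3\cdot k$.

*Lower bound.* Use the actions $\mathbb Z_k$ and the maps $f^1(y,z)=y$, $f^2(x,z)=x+1$, $f^3(x,y)=0$, with the two exceptions $f^2(1,1)=f^3(1,1)=1$. The only equilibrium is $(1,1,1)$. At every other profile, player 1 or player 2 is unsatisfied and can arrange that $y=x+2$, which gives an open profile. So the game is a GenWAG.

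Away from the equilibrium, player 1 is satisfied only if $y=x$, and player 2 only if $y=x+1$. Player 3 is satisfied exactly when $z=0$ and $(x,y)\neq(1,1)$. Start at $(0,2,0)$, and put
$$\mu_t=\max_{x,\ y\in\{x,x+1\}}\mathbb P\big(\tau>t,\ (x_t,y_t)=(x,y)\big),\qquad\nu_t=\mathbb P(\tau>t,\ z_t\ne0).$$
A pair $(x,y)$ can be entered with only one of players 1 and 2 resampling just from $(x,x)$ or $(y-1,y)$. Therefore
$$\mu_{t+1}\le k^{-2}+2\mu_t/k,\qquad \nu_{t+1}\le(1-1/k)\nu_t+\mu_t.$$
Since $\mu_0=\nu_0=0$, induction gives $\mu_t\le2/k^2$ and $\nu_t\le2/k$.

Absorption in one step has probability at most $k^{-2}$ when $(x,y)$ is $(1,1)$ or $(0,1)$. From any other pair, it requires $z\ne0$ and has probability at most $k^{-3}$. Hence
$$\mathbb P(\tau=t+1)\le2\mu_tk^{-2}+\nu_tk^{-3}\le6k^{-4},$$
and $\mathbb E\tau\ge\sum_{t\ge0}(1-6t/k^4)^+\ge k^4/12$. ⋄

### 5.2 Four-Player Games

With four players, Lemma 5 does not restrict transitions between planes with complementary free sets. The next construction uses only such transitions.

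**Theorem 10.** *Let $K=k-2\ge6$ and $\theta=\lfloor K/2\rfloor-1$. Then $T_4(k)\ge\theta^K-1$.*

**Proof.** Use the actions $[K]\cup\{\alpha,\alpha'\}$. For nonempty $S\subseteq[K]$, define a two-player game $G(S)$ as follows. The first player's best response is to copy the second. The second player's best response to $x$ is $x$ if $x\in S$, is $\alpha'$ if $x=\alpha$, and is $\alpha$ otherwise.

The equilibria of $G(S)$ are the pairs $(s,s)$ with $s\in S$, and the game is invariant under permutations of $S$. By Lemma 2, its satisficing chain started at $(x,x)$ with $x\notin S$ is therefore absorbed at a uniformly random equilibrium.

With $[j]=\varnothing$ for $j\le0$, put
$$S_c=\{c\}\cup[c-2],\qquad S'_r=\{r+1\}\cup[r-1]\quad(r<K),\qquad S'_K=[K].$$
Players 1 and 2 form the first team. They play $G(S_c)$ when players 3 and 4 both choose the same $c\in[K]$. Players 3 and 4 form the second team. They play $G(S'_r)$ when players 1 and 2 both choose the same $r\in[K]$. In all other situations, a player's best response is to copy its teammate.

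Call a team satisfied if both members are. At $(r,r,c,c)$ with $r,c\in[K]$, exactly one team is satisfied, except at the equilibrium $(K,K,K,K)$.

*The game is a GenWAG.* If the members of each team disagree, then all four players are unsatisfied and can move to an equilibrium. Otherwise the members of one team agree, and Lemma 2 lets the other team reach agreement too. If the result is not an equilibrium, some team is unsatisfied in a game $G(S_c)$ or $G(S'_r)$. By Lemma 2, the teams can then move alternately to the largest elements of their current sets, ending at $(K,K,K,K)$.

*The chain is slow.* Start at $(\alpha,\alpha,1,1)$. On a plane $(\cdot,\cdot,c,c)$ with $c\in[K]$, the second team is satisfied wherever the first is not. So the first team moves alone until it selects a uniform $r\in S_c$. Unless $r=K$, the second team then moves alone in the same way until it selects a uniform element of $S'_r$, and so on.

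Assign level $2c-1$ to a phase on $(\cdot,\cdot,c,c)$, level $2r$ to a phase on $(r,r,\cdot,\cdot)$, and level $2K$ to absorption. From level $\ell<2K$, the next level $\ell'$ is uniform on the positive members of
$$\{\ell+1,\ \ell-3,\ \ell-5,\ \dots\},$$
of which there are $\max\{1,\lfloor\ell/2\rfloor\}$. If $\ell\ge K$, then $\theta\ge2$ gives
$$\mathbb E\,\theta^{\ell'}\le\theta^\ell(\theta+1)/\lfloor K/2\rfloor=\theta^\ell.$$
If $\ell<K$, then $\theta^{\ell'}\le\theta^K$. Each phase therefore increases $\theta^\ell$ by at most $\theta^K$ in conditional expectation. There are at most $\tau$ phases, so optional stopping gives $\theta^{2K}\le\theta+\theta^K\,\mathbb E\tau$. ⋄

*Remark.* Each team imitates a single player with tied best responses. The two-player game on $[K]^2$ with best response sets $S_c$ and $S'_r$ is a GenWAG with the same level process. Without genericity, the chain can thus be exponentially slow already for two players.

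### 5.3 $n$-Player Games

We now pack many paths into the profile space, far enough apart that no player can step from one to another. These paths are relatives of snake-in-the-box codes, which have been used in other lower bounds for game dynamics (e.g., Anagnostides et al., 2026). Their positions come from a variant of the standard random construction of maximum distance separable codes.

**Lemma 11.** *Let $1\le\delta\le m$, let $q>3^{m+1}$ be prime, and put $N=q^\delta-1$. There are maps $h_0,\dots,h_m:\mathbb Z_N\to\mathbb F_q$ with the following property. If $h_l(s+e_l)=h_l(s'+e_l)$ for $\delta$ distinct indices $l$, with each $e_l\in\{0,1\}$, then $s=s'$.*

**Proof.** Let $g$ generate the multiplicative group of $\mathbb F_{q^\delta}$. Choose independent uniform $\mathbb F_q$-linear forms $H_l:\mathbb F_{q^\delta}\to\mathbb F_q$, and set $h_l(s)=H_l(g^s)$. For a given choice of $\delta$ indices and shifts, the forms $v\mapsto H_l(g^{e_l}v)$ are again independent and uniform. They are linearly dependent with probability at most $\sum_{i=0}^{\delta-1}q^{i-\delta}<1/(q-1)$. There are at most $3^{m+1}\le q-1$ choices. So with positive probability each choice gives a basis of the dual space, and then the equalities imply $g^s=g^{s'}$. ⋄

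From now on $k$ is large, and $q$ is a prime with $k/16<q\le k/8$, which exists by Bertrand's postulate. Two tuples are *close* if they differ in at most one coordinate.

Let $u$ and $v$ be $m$-tuples of actions that differ in every coordinate. The *staircase* with *tail* $u$ and *head* $v$ is the union of the *flights*
$$R_j=\{(v^1,\dots,v^{j-1},x,u^{j+1},\dots,u^m):x\ne v^j\}\quad(j\in[m]),\qquad R_{m+1}=\{v\}.$$
Points of $R_j$ have *direction* $\min\{j,m\}$. A point agrees with $v$ in the coordinates before its direction, and with $u$ in those after it. For $j\le m$:

- **(S1)** $R_j$ is a line in direction $j$ with one point removed, and that point lies in $R_{j+1}$.
- **(S2)** Every point of a later flight differs from every point of $R_j$ in coordinate $j$.

**Proposition 12.** *For fixed $n\ge4$, we have $D_n(k)=\Omega(k^{n-3})$, even among identical-interest games.*

**Proof.** Apply Lemma 11 with $m=n$ and $\delta=n-3$. Identify some of each player's actions with $\mathbb Z_3\times\mathbb F_q$. For $0\le s<N$, let $v_s$ have coordinates $v_s^l=(s\bmod3,h_l(s))$. For $s\le N-2$, let staircase $s$ run from $v_s$ to $v_{s+1}$. List the first $n$ flights of every staircase in order, followed by $\{v_{N-1}\}$.

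Let $p$ lie in a listed flight of direction $j$, and let $p'$ be a close point in a later one. We claim that they differ in coordinate $j$. Within one staircase this is (S2). Suppose that they lie on staircases $s<s'$, and that $p'$ has direction $j'$. They agree in at least $\delta$ coordinates $l\notin\{j,j'\}$. We compare the $\mathbb Z_3$-components in these coordinates.

- If $s'\equiv s\pmod3$, each agreement gives $h_l(s+e_l)=h_l(s'+e_l)$ for some $e_l\in\{0,1\}$. Then $s=s'$, a contradiction.
- If $s'\equiv s+2$, each gives $h_l(s)=h_l(s'+1)$. Then $s=s'+1$, a contradiction.
- If $s'\equiv s+1$, each gives $h_l(s+1)=h_l(s')$ and $j'<l<j$. Then $s'=s+1$ and $p'^{\,j}=v_{s+1}^j\ne p^j$.

This proves the claim, and shows that the listed flights are disjoint. Give all players the reward $i$ on the $i$th listed flight and $0$ elsewhere, plus a common injective perturbation with values in $[0,1)$. This game is generic and weakly acyclic.

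On each listed flight except the last, the claim and (S1) show that the only unsatisfied player is the one given by its direction. Each satisficing step therefore advances by at most one flight, so $d(v_0)\ge n(N-1)$. ⋄

We turn to the time bound for $n\ge5$. Call players 1 and 2 *inner* and the other $m=n-2$ players *outer*, and write profiles as $(x,y,u)$. The inner players will have to guess a long binary key that appears only in the outer players' rewards. Apply Lemma 11 with $\delta=m-2=n-4$, and note that $N=q^{n-4}-1$ is even.

**Sites and exits.** Identify some actions of each outer player with $\{0,1\}^2\times\mathbb F_q$. For $\sigma\in\{0,1\}$ and $0\le s<N$, the *site* $u(\sigma,s)$ is the outer profile with $l$th coordinate $(\sigma,\ s\bmod2,\ h_l(s))$. Fix a *key* $\kappa=(\kappa_0,\dots,\kappa_{N-2})\in\{0,1\}^{N-1}$, and connect the sites as follows.

- For $s\le N-2$, the site $u(1,s)$ has exits $0$ and $1$. Exit $\kappa_s$ leads to $u(1,s+1)$, and the other leads to $u(0,s+1)$.
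- The site $u(0,s)$ has only exit $0$. It leads to $u(0,s+1)$ if $s\le N-2$, and to $u(1,0)$ if $s=N-1$.
- The *terminal* site $u(1,N-1)$ has no exits.

Every exit increases $s$ by one modulo $N$, and so changes its parity. We can therefore represent it by the staircase between its two sites.

Give the inner players a common action set containing $\{0,1\}^3\times\mathbb F_q$. Exit $\beta$ of $u(\sigma,s)$ and its staircase receive the *label* $(\sigma,\ s\bmod2,\ \beta,\ h_0(s))$, which is an inner action. Neither the sites nor the labels of their exits depend on $\kappa$.

**Lemma 13.** *Distinct sites are not close. A point of a staircase is not close to any site other than its two ends. Points of distinct staircases with the same label are not close.*

**Proof.** Close sites have the same $\sigma$ and share at least $m-1\ge\delta$ values of the $h_l$, so they coincide.

Suppose that a staircase point is close to a site $w$. They agree in at least $m-2=\delta$ coordinates other than the point's direction. By parity, all these entries come from the same end of the staircase. Lemma 11 shows that this end is $w$.

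Finally, consider staircases with the same label. Their tails are sites $u(\sigma,s)$ and $u(\sigma,s')$ with $s\equiv s'\pmod2$ and $h_0(s)=h_0(s')$. Close points on them agree in at least $m-3=\delta-1$ coordinates other than their directions. By parity, each agreement compares two tails or two heads, so it gives $h_l(s+e_l)=h_l(s'+e_l)$. Together with the equality for $h_0$, this forces $s=s'$. The label also determines $\beta$, so the staircases coincide. ⋄

**Rewards.** The inner players have a common reward. If $u$ is not a site with exits, this reward is $\mathbf 1\{x=y\}$. If the exits of $u$ have labels $\lambda_0$ and possibly $\lambda_1$, it is
$$\varphi(x)+\varphi(y)+2\cdot\mathbf 1\{x=y=\lambda_1\},\qquad\varphi(x)=2\cdot\mathbf 1\{x=\lambda_0\}+\mathbf 1\{x=\lambda_1\},$$
where the terms involving $\lambda_1$ are omitted if there is only one exit. At such a site, the best response to $\lambda_1$ is $\lambda_1$, and the best response to anything else is $\lambda_0$. So both inner players are satisfied exactly when they agree on an exit label.

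The outer players also have a common reward. Given $(x,y)$, call a staircase *active* if $x=y$ and this action is its label. The reward is $j$ on the $j$th flight of an active staircase, $1$ at every site not on an active staircase, and $0$ elsewhere. This is well defined by Lemma 13. We add a common injective perturbation with values in $[0,1)$, and call the resulting generic game $\Gamma_\kappa$.

**Lemma 14.** *The game $\Gamma_\kappa$ has the following properties.*

*(a) At a site, all outer players are satisfied unless the inner players agree on the label of one of its exits.*

*(b) On flight $j\le m$ of an active staircase, the $j$th outer player is the only unsatisfied player.*

*(c) The game is weakly acyclic.*

**Proof.** By Lemma 13, changing one outer action at a point of an active staircase either stays on that staircase or gives a reward below $1$. At a site that is not on an active staircase, every such change gives a reward below $1$. Together with (S1) and (S2), this proves the claims about outer players in (a) and (b). In (b), the inner players are satisfied at the tail by construction. They are satisfied at the other points because these are not sites and $x=y$.

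For (c), let the outer players make strict improvements until none is possible. This terminates because they share a reward. If the result is neither an equilibrium nor at a site with exits, then $x\ne y$. In that case, player 1 copies player 2 and the outer players improve again. We end at an equilibrium or at a site with exits.

At such a site, the inner players can improve until they agree on an exit label. By (S1), the outer players can then climb its staircase by strict improvements. By parity, the incoming label is not an exit label of the next site. So player 1 can strictly improve to any exit label there, and player 2 can follow. Continuing in this way reaches the terminal site with $x=y$, which is an equilibrium. ⋄

Let $a_\circ=(\lambda,\lambda,u(1,0))$, where $\lambda$ labels the exit of $u(0,N-1)$. Lemma 14 describes every satisficing path from $a_\circ$. At a site, only the inner players move, until they select an exit. Then only the outer players move, until they reach the head of that exit's staircase.

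One incorrect selection brings play back to $a_\circ$ without passing an equilibrium. Let $p_s$ be the probability of selecting exit $\kappa_s$ after entering $u(1,s)$ by its unique incoming staircase. Each attempt from $a_\circ$ takes at least one step and succeeds with probability $\prod_sp_s$. Therefore
$$\mathbb E[\tau\mid a_0=a_\circ]\ \ge\ \prod_{s=0}^{N-2}p_s^{-1}.\tag{4}$$

**Theorem 15.** *For fixed $n\ge5$, we have $\log T_n(k)=\Omega(k^{n-4}\log k)$.*

**Proof.** Take $\kappa=(1,\dots,1)$. On entering a site with two exits, both inner players are unsatisfied, so they draw a uniform pair. The pairs $(\lambda_0,\lambda_0)$ and $(\lambda_1,\lambda_1)$ select the two exits.

At the $2(k-2)$ pairs $(x,\lambda_0)$ and $(\lambda_0,x)$ with $x\notin\{\lambda_0,\lambda_1\}$, only the player choosing $x$ is unsatisfied. That player resamples until it draws $\lambda_0$ or $\lambda_1$, each with probability $1/2$. The first outcome selects exit $0$, and the second leaves both players unsatisfied. At all remaining pairs, both players are unsatisfied.

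Before the next joint draw, exit $1$ is thus selected with probability $1/k^2$ and exit $0$ with probability $(k-1)/k^2$. Hence $p_s=1/k$, and (4) gives $T_n(k)\ge k^{N-1}$. ⋄

This completes the proof of Theorem 1.

## 6. Implications for Multi-Agent Learning

For three players, polynomial convergence does not depend on uniform resampling. Suppose that a revision process on a generic three-player GenWAG with $k\ge3$ follows the satisficing graph and takes each available edge with probability at least $\rho$. Theorem 7 then gives $\mathbb E\tau\le8\rho^{-8}$. This covers the inertial revision step of Algorithm 1 in Yongacoglu et al. (2024a), provided that satisfaction is evaluated exactly. If unsatisfied players resample with probability $e$, one may take $\rho=(e/k)^3$.

For more players, one might hope to gain speed by experimenting more cleverly. An *uncoupled historyless rule* gives each player $i$ a time-independent map from its whole reward function $r^i$ and the current profile to a distribution over its next action. Players randomize independently.

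**Theorem 16.** *Fix $n\ge5$. There is $c>0$ such that the following holds for all large $k$. Suppose that an uncoupled historyless rule converges almost surely to an equilibrium from every profile of every generic weakly acyclic game with $n$ players and $k$ actions each. Then, in some such game and from some profile,*
$$\mathbb E\tau\ge2^{ck^{n-4}}.$$

**Proof.** We first repeat an observation of Hart and Mas-Colell (2006). Suppose that $i$ is satisfied at $a$ in a generic game. Keep $r^i$, and make $a^j$ strictly dominant for every $j\ne i$. The new game is generic and weakly acyclic, and $a$ is its only equilibrium. So $a$ must be absorbing there. By uncoupledness, player $i$ also stays at $a^i$ in the original game.

The rule therefore follows satisficing paths, and (4) applies to it in every $\Gamma_\kappa$. The inner rewards do not depend on $\kappa$, and the outer players do not move while an exit is being selected. Hence the distribution of the exit selected at $u(1,s)$ depends on the key only through the incoming label. This label is fixed for $s=0$ and is determined by $\kappa_{s-1}$ for $s>0$.

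We can thus choose $\kappa_0,\kappa_1,\dots$ in turn so that every $p_s\le1/2$. Then (4) gives $\mathbb E\tau\ge2^{N-1}$, where $N>(k/16)^{n-4}-1$. ⋄

For comparison, consider the two-period rule of Hart and Mas-Colell (2006). A player repeats its action if the last two profiles coincide and it is satisfied, and otherwise resamples uniformly. From any unabsorbed state, the next three steps end with a repeated equilibrium with probability at least $\frac12k^{-2n}$. The expected absorption time is therefore $O(k^{2n})$ in every game with an equilibrium. By Theorem 16, the second period of recall gives an exponential speedup even on a class of games in which one period already guarantees convergence.

## 7. Conclusion

We have determined the order of the worst-case distance to equilibrium in generic GenWAGs for every fixed $n\ge3$. We have also determined the order of the worst-case absorption time for three players, and the order of its logarithm for four or more. From five players on, no uncoupled historyless rule avoids exponential time.

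Two questions remain open. Theorem 16 does not cover four players, because the rewards in Theorem 10 reveal which way to move, and we do not know whether some uncoupled historyless rule is polynomial in all generic four-player GenWAGs. We also do not know whether a better rule can remove the factor $\log k$ from the exponent for $n\ge5$.
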